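# Near-Optimal Prior-Free Matching in Large Peer Review Systems, and the Length of the End Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In peer review without payments, a good review can be rewarded with good reviews of one's own later work. Xiao, Dörfler and van der Schaar asked which matching rule makes the best use of this reward when capabilities are private (*adverse selection*) and effort is hidden (*moral hazard*). We answer this question asymptotically for $N$ fully rational agents assisted by one expert reviewer. The agents have i.i.d. private types, with concave benefits and costs of uniformly bounded positive curvature. Reports on review quality are sincere and have a known law. The designer may leave products unreviewed and may assign practice products.

Up to a vanishing error, no equilibrium of any mechanism has average quality above the value $V(F)$ of a static linear program in the type distribution $F$. For each $\varepsilon>0$ we construct a mechanism that does not depend on $F$. For large $N$ and patient agents, it delivers quality $V(F)-\varepsilon$ in *every* equilibrium, outside an initial stretch of constant length and a final one. We also determine how short the final stretch can be under any mechanism. Its length is $\log_2\log_2N+O(1)$ for exact reports, $\Theta(\sqrt{\log N})$ for binary reports that never praise a worthless review, and $\Theta(\log N)$ for binary reports that sometimes do. In both binary cases, the probability of praise is affine in quality.

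## 1 Introduction

Large online courses and academic venues rely on their participants to review each other's products, because expert reviewers are few. The designer of such a system does not know how costly reviewing is for each agent, or how much each agent values a review. Nor can it observe effort. Xiao, Dörfler and van der Schaar [1] proposed to address both difficulties by *repeated endogenous matching*: agents who have reviewed well are matched to better reviewers. They proved that several such rules converge to a conjectural equilibrium. They left open which matching rule maximizes review quality, and what happens when reports about reviews are inaccurate.

Three obstacles stand in the way of an answer. First, the rewards are produced by the agents being rewarded, so every review promised to one agent must be elicited from another. Second, the best terms of exchange depend on the population, which the designer does not know. Third, rewards paid in kind are fragile. If nobody is expected to work, there is nothing to work for. With a finite number of assignments, this is the only equilibrium outcome (Proposition 1).

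This paper overcomes all three obstacles in large populations, with the help of one expert who reviews one product per time slot. Under the assumptions of Section 3, we prove the following.

- **The optimal quality.** No mechanism asymptotically exceeds a benchmark $V(F)$, even if it knows the type distribution $F$ and selects its best equilibrium (Theorem 1).
- **A rule that attains it.** For sufficiently patient agents, one rule comes within $\varepsilon$ of $V(F)$ for all $F$ and in all equilibria. The guarantee excludes a constant number of initial slots and a final stretch, which we call the *end game* (Theorem 3).
- **The length of the end game.** Under every mechanism, quality is negligible during an end game of the same order (Theorem 2).

| Report on a review of quality $q$ | Shortest end game |
|---|---|
| Exact | $\log_2\log_2N+O(1)$ |
| Positive with probability $sq$ | $\Theta(\sqrt{\log N})$ |
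| Positive with probability $\phi+sq$, where $\phi>0$ | $\Theta(\log N)$ |

Thus ignorance of the population, multiplicity of equilibria and noise in the reports cost nothing in the limit. The kind of noise does determine how many slots are needed.

Our formulation differs from that of [1]. Agents maximize their true payoffs instead of conjectured ones, and we optimize over all mechanisms instead of rules based on a scalar rating. The constants in our construction are very large, so the results describe limits of performance and do not give a deployable system.

Section 2 discusses related works, and Section 3 presents the model. Section 4 bounds the performance of general matching rules, and Section 5 constructs a rule that meets the bounds. Section 6 gives examples, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Works

### 2.1 Matching and In-Kind Rewards

The closest work is [1], which assumes exact reports and an infinite horizon, and gives no optimality guarantee over all rules. Ahuja and van der Schaar [2] obtain guarantees for repeated matching with rational workers, using monetary payments. Fernandes, Siderius and Singal [3] study admission control in peer review, which attains first-best welfare when effort is observable. Karimireddy, Guo and Jordan [4] reward data contributions with other agents' data, and remark that a contributing platform can remove the zero equilibrium. Data can be copied, whereas a review benefits a single author.

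### 2.2 Pure Adverse Selection

Learning the terms offered to some agents from the behavior of others is a standard idea in large markets [5]. Our use of small bonuses to repair approximate incentive constraints is in the spirit of the matching-based reductions of [6], [7]. Those works pay in money. Our bonuses are reviews, which the mechanism must also elicit.

### 2.3 Pure Moral Hazard

Social norms sustain cooperation under exogenous matching [8]. We borrow statistical tests over blocks from Radner [9], and the use of one reward for several periods of effort from [10]. It is known that a tiny terminal incentive can support substantial cooperation in smooth games with observed actions [11]–[13]. The square-root recursion behind our $\log\log N$ bound comes from that literature. Refundable monetary deposits are another way to prevent unraveling [14]. These works establish the existence of good equilibria when payoffs are known. We know of no earlier counterpart of the $\sqrt{\log N}$ regime.

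### 2.4 Other Works on Trusted Agents

A small fraction of trusted graders can remove low-effort equilibria from peer prediction [15]. A tree of graders can be supervised with constant expert work [16]. In both cases the trusted agents supply information, and rewards or penalties come from outside. Our expert supplies the only outside reward, much as an altruistic donor starts a kidney exchange chain [17]. Ordering the agents to eliminate coordination failures is an idea familiar from [18].

## 3 Model

### 3.1 Basic Setup

There are $N$ agents, a designer and one expert. Time is slotted into $t=1,\dots,T$, where $T\le\infty$. Each slot proceeds as follows.

- Every agent submits a product.
- The designer assigns at most one product to each agent and to the expert. Each product gets at most one reviewer, who is not its author. A reviewer may be given a *practice product*, whose review benefits nobody.
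- The reviewers simultaneously choose **qualities** in $[0,1]$. The expert always supplies quality $1$.
- Agent $i$ pays a **cost** $c_i(q_i^t)$ for the quality she supplies, and gains a **benefit** $b_i(y_i^t)$ from the quality she receives. An absent review has quality $0$.
- Each review generates a **report** $r$. Given the review's quality, the report is drawn independently of everything else.

**Assumption 1 (Types).** The types $\omega_i=(b_i,c_i)$ are drawn independently from a distribution $F$. For a known integer $L\ge1$, every type satisfies the following.

- The benefit $b$ is concave, nondecreasing and $L$-Lipschitz, with $b(0)=0$ and the normalization $b(1)=1$.
- The cost $c$ is twice continuously differentiable, with $c(0)=c'(0)=0$ and $1/L\le c''\le L$.

Types need not be ordered or finite-dimensional. We will often use the consequences

$$q\le b(q)\le Lq,\qquad \frac{q^2}{2L}\le c(q)\le\frac{Lq^2}{2},\qquad \frac qL\le c'(q)\le Lq. \tag{1}$$

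**Assumption 2 (Reports).** The reports are of one of three kinds, where $s>0$ and $\phi+s\le1$.

- *Exact:* $r=q$. Here we set $\phi=0$ and $s=1$.
- *One-sided:* $r\in\{0,1\}$ and $\Pr(r=1)=sq$. Here we set $\phi=0$.
- *Two-sided:* $r\in\{0,1\}$ and $\Pr(r=1)=\phi+sq$, with $\phi>0$.

In each case the mean report is $m(q)=\phi+sq$.

### 3.2 Information

*The designer* knows $N$, $T$, $L$ and the report law, and sees all reports. It commits to a **mechanism**, which may randomize and may exchange private messages with the agents before and between slots.

*Each agent* knows her type and the qualities she supplies. She sees whether she has a product to review, but not whose it is or whether it is a practice product. When her own product is reviewed, she sees the report. The report is her perception of the review, and her benefit provides no further signal. Agents do not communicate directly.

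### 3.3 Payoffs and Equilibrium

Agent $i$ maximizes $\mathbb E\sum_t\delta^{t-1}[b_i(y_i^t)-c_i(q_i^t)]$. The common discount factor satisfies $\delta\in(0,1]$, with $\delta<1$ if $T=\infty$. An **equilibrium** is a Bayes–Nash equilibrium. Statements about all equilibria therefore apply to every refinement.

### 3.4 The Design Problem

The delivered quality in slot $t$ and its discounted average are

$$Q_t=\frac1N\sum_i\mathbb E\,y_i^t,\qquad \bar Q=\frac{\sum_t\delta^{t-1}Q_t}{\sum_t\delta^{t-1}}. \tag{2}$$

The designer wants to maximize $\bar Q$. Our upper bounds let it know $F$ and choose the equilibrium. Our construction is **prior-free**, meaning independent of $F$, and is evaluated at its worst equilibrium.

## 4 Limits of General Matching Rules

We first explain why the expert is present.

**Proposition 1.** *Suppose that there is no expert. Then every mechanism has an equilibrium with $Q_t=0$ for all $t$. If $T<\infty$, every equilibrium has this property.*

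*Proof:* See Appendix B.

### 4.1 The Highest Attainable Quality

An agent's payoff depends only on how often she supplies and receives each quality.

**Definition 1 (Contracts).** A *contract* $\kappa=(\nu,\eta)$ is a pair of measures on $(0,1]$, each of mass at most one. They describe the qualities supplied and received, respectively. The *null contract* is $(0,0)$. The payoff of type $\omega=(b,c)$ is $u_\omega(\kappa)=\int b\,d\eta-\int c\,d\nu$.

Define

$$
\begin{aligned}
V(F)=\sup\ \ &\mathbb E\textstyle\int q\,d\eta_\omega(q)\\
\text{s.t.}\ \ &u_\omega(\kappa_\omega)\ge\max\{0,u_\omega(\kappa_{\omega'})\},\\
&\mathbb E\,\eta_\omega\le\mathbb E\,\nu_\omega .
\end{aligned}\tag{3}
$$

The supremum is over measurable families $\kappa_\omega=(\nu_\omega,\eta_\omega)$, and the expectations are over $\omega\sim F$. The incentive constraint holds for all $\omega,\omega'$ in a set of full measure. The last constraint, an inequality between measures, says that supply covers demand at every quality.

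Write $[\ell]$ for the unit mass at $\ell$, and put $z=1/(4L)$. Giving every type the contract $([z],[z])$ is feasible, so $z\le V(F)\le1$. Let $V_\zeta(F)\ge V(F)$ be the value of (3) when $\zeta[1]$ is added to the supply.

**Theorem 1 (Upper Bound).** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is $N_0=N_0(\varepsilon,L)$ such that the following holds for $N\ge N_0$. For all $F$, $T$ and $\delta$, every equilibrium of every mechanism satisfies $\bar Q\le V(F)+\varepsilon$.*

*Proof:* See Appendix A.

### 4.2 The End Game

**Theorem 2 (End Game).** *Let Assumptions 1 and 2 hold, and let $T<\infty$. For all $F$ and $\delta$, every equilibrium of every mechanism satisfies, for $1\le j\le T$,*

$$
Q_{T+1-j}\le
\begin{cases}
16L^2\,N^{-2^{1-j}} & \text{with exact reports},\\[2pt]
(2L/s)^j\,N^{-1/j} & \text{with one-sided reports},\\[2pt]
(4L^2/\phi)^j\,N^{-1} & \text{with two-sided reports}.
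\end{cases}
$$

*Hence, for fixed $\varepsilon>0$, quality is at most $\varepsilon$ in each of the last $\log_2\log_2N-O(1)$, $\Omega(\sqrt{\log N})$ and $\Omega(\log N)$ slots, respectively.*

*Proof:* See Appendix B.

**Remark 1 (Three Regimes).** With exact reports, a reward worth $y$ buys quality of order $\sqrt y$. With binary reports, quality $q$ requires a prize of order at least $q$ after a positive report. If reports are one-sided, that prize is rarely claimed, so it can be offered to about $1/q$ agents at once. Spreading incentives at quality $2^{-h}$ then takes about $(\log N)/h$ steps, and restoring constant quality takes about $h$ more. Balancing the two gives $\sqrt{\log N}$. Any positive probability of undeserved praise destroys this shortcut.

## 5 Design of the Matching Rule

The rule has three components. *Menus* address adverse selection. *Reward trees* turn the expert's reviews into a supply proportional to $N$. A *chain of groups* passes that supply through the population, using ratings to address moral hazard. Throughout, each agent is rewarded only by reviewers who precede her in a fixed order.

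Fix $\varepsilon\in(0,1/2)$ and put $\beta=\varepsilon z^2/5$.

### 5.1 Menus

Let $K\ge1/\beta$ be a multiple of $4L$. Call the elements of $G=\{1/K,2/K,\dots,1\}$ *levels*. A **menu** $M=(A,p)$ consists of a finite set $A$ of contracts $a=(\nu_a,\eta_a)$ supported on $G$, including the null contract, together with bonuses $p_a\in[0,\beta]$.

For each agent who faces the menu, the designer draws independent perturbations $\xi_a$, uniform on $[0,1/K]$. Her **preferred item** is the almost surely unique maximizer of $u_\omega(a)+p_a+\xi_a$. Let $x^M$ be its distribution when $\omega\sim F$. For a probability vector $x$ on $A$, define the value and the deficit by

$$v(x)=\sum_a x_a\int q\,d\eta_a,\qquad d_x(\ell)=\Big(\sum_a x_a\big(\eta_a(\ell)-\nu_a(\ell)\big)\Big)^+ .$$

We regard $d_x$ as a measure on $G$, with total mass $|d_x|$.

An agent who chooses item $a$ receives the contract

$$
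\begin{aligned}
\nu&=(1-\varepsilon)\nu_a+\tfrac\varepsilon2[z]+\sigma,\\
\eta&=(1-\varepsilon)\big(\eta_a+(p_a+\xi_a)[1]\big)+\tfrac\varepsilon2[z].
\end{aligned}\tag{4}
$$

The **duty** $\sigma$ is the same for all items. It is either $0$ or, for some $x$ with $|d_x|\le2\beta$,

$$\sigma_x=d_x+2\beta[1]+\frac\beta K\sum_{\ell\in G}[\ell]. \tag{5}$$

Every type profits from exchanging reviews of the low quality $z$. That profit pays for the duty, and the duty covers the bonuses and any deficit.

**Lemma 1 (Menus).** *There are $K$ and a finite list $\mathcal M$ of menus, depending only on $\varepsilon$ and $L$, with the following properties.*

1. *The list contains a menu whose only item is the null contract. For every $F$, it contains a menu $M$ with $|d_{x^M}|\le\beta$ and $v(x^M)\ge V_{1/K}(F)-\beta$.*
2. *The pairs (4) are contracts. The preferred item gives the highest payoff among them, and that payoff is at least $\varepsilon z/4$.*
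3. *With menu $M$ and duty $\sigma_x$, the contract obtained from the preferred item satisfies $\mathbb E\int q\,d\eta\ge(1-\varepsilon)v(x^M)$ and*
$$\mathbb E\,\nu(\ell)-\mathbb E\,\eta(\ell)\ge\beta/K-\|x-x^M\|_1\quad\text{for all }\ell\in G.$$

*Proof:* See Appendix A.

### 5.2 Reward Trees

Divide time into *periods* of $w$ slots. Arrange some of the agents in two trees, labeled $e=0,1$. Both trees are rooted at the expert and have all their leaves at depth $D$.

A node at depth $d$ of tree $e$ reviews throughout each period $j\le\lfloor T/w\rfloor-d$ with $j+d\equiv e\pmod 2$. Her reports in that period determine whether she **passes**. Her parent reviews in period $j+1$ and may be **reserved** for her. If the parent is reserved for her and she has passed, the parent reviews her products in that period. Reviewers not used in this way get practice products.

Each depth uses one of two reservation rules, applied after the children have worked.

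- *Lottery:* the parent is reserved for one uniformly random child.
- *Race with parameter $\rho$:* with probability $\rho$, the parent is reserved for every child none of whose earlier siblings passed. Otherwise the parent is reserved for nobody.

Under either rule, at most one child receives the reviews. The following lemma concerns the trees as part of the full rule of Section 5.3.

**Lemma 2 (Trees).** *There are $w$ and $z_*\in(0,1)$, depending only on $L$ and the report law, with the following property. For all large $k$, one can choose trees with at least $k$ leaves each and at most $8k$ agents in total, together with passing and reservation rules, such that:*

- *if $\delta^{2w}\ge0.9$, then in every equilibrium each leaf almost surely supplies average quality at least $z_*$ in each of her working periods;*
- *$wD$ is $\lceil\log_2\log_2k\rceil$, $O(\sqrt{\log k})$ or $O(\log k)$ for exact, one-sided or two-sided reports, respectively.*

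*Proof:* See Appendix D.

### 5.3 Groups, Ratings and Matching

Set

$$\gamma=\frac{\beta}{2K},\qquad C_0=\Big\lceil\frac{(|\mathcal M|+2)KL}{z_*}\Big\rceil,\qquad C_1=9C_0+|\mathcal M|,$$

$$H=\lceil C_1/\varepsilon\rceil,\qquad n=\lfloor N/(H+C_1)\rfloor .$$

Divide time into **blocks** of $B$ slots, where $B$ is a large multiple of $w$. The rule works as follows.

**1) Order.** The tree agents come first, ordered by depth, with $k=C_0n$. Next comes group $0$, with $C_0n$ agents. Group $1$ consists of $n$ *pilots* for each menu in $\mathcal M$, followed by $n$ *regular* agents. Each of the groups $2,\dots,H$ consists of $n$ regular agents. Any remaining agents are idle.

**2) Contracts.** These are settled in order, before slot $1$. Every agent in group $0$ is admitted and is assigned $\nu=\frac{z_*}{KL}\sum_{\ell\in G}[\ell]$. An agent in group $g\ge1$ is **admitted** if, at every level $\ell$,

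$$\gamma n+\sum_{i'\text{ earlier in group }g}\eta_{i'}(\ell)\ \le\sum_{i'\text{ in group }g-1}\nu_{i'}(\ell). \tag{6}$$

Otherwise she gets the null contract and is idle. By the choice of $C_0$, all of group $1$ is admitted.

Each pilot chooses an item from her menu, with duty $0$. Let $\hat x^M$ be the empirical distribution of the choices from menu $M$. Among the menus with $|d_{\hat x^M}|\le2\beta$, the designer selects a menu $\hat M$ that maximizes $v(\hat x^M)$. Each admitted regular agent chooses from $\hat M$, with duty $\sigma_x$ for $x=\hat x^{\hat M}$.

**3) Ratings.** Put $J=\lfloor(T-wD)/B\rfloor-H-1$, with $J=\infty$ if $T=\infty$. If $J<1$, the rule assigns no reviews. Otherwise group $g$ works in blocks $1,\dots,J+H-g$.

In each working slot, the designer independently draws a **target** $\ell_t$ from the agent's $\nu$ and announces it to her. The missing mass of $\nu$ corresponds to target $0$, which means that she has no task. Her **rating** at level $\ell$ in a block is

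$$\theta_\ell=\sum_{t\text{ in the block}:\ \ell_t=\ell}\big(r_t-m(\ell)\big).$$

She passes the block if $\theta_\ell\ge-B^{2/3}$ for all $\ell\in G$.

**4) Matching.** Each working block is rewarded during the next block. Each agent in group $0$ has two leaves of her own, one from each tree. Whichever of them is working is reserved for her.

In each reward slot of an agent in group $g\ge1$, the designer independently draws a **claim** from her $\eta$. For each level $\ell$, it puts the members of group $g-1$ with target $\ell$ in a fresh random order. It reserves them, one each, for the members of group $g$ with claim $\ell$, serving earlier agents first.

A reserved reviewer gets the agent's product if that agent passed the preceding block. All other reviewers with a task get practice products.

**5) Disclosure.** An agent is told her position, her offered contracts and her targets. After any slot in which a reviewer was reserved for her, she is shown that reviewer's report, even if she had failed. She is told nothing else.

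**Theorem 3 (Optimality in Every Equilibrium).** *Let Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1/2)$. There are constants $B$, $N_0$ and $C$, depending only on $\varepsilon$, $L$ and the report law, such that the following holds for all $N\ge N_0$, all $T\le\infty$, all $F$ and all admissible $\delta\ge1-B^{-2}$.*

- *The rule above, which depends on neither $F$ nor $\delta$, has an equilibrium.*
- *In every equilibrium, and for every block $j\ge2$ with $jB\le T-T^*$,*
$$\frac1B\sum_{t=(j-1)B+1}^{jB}Q_t\ \ge\ V(F)-4\varepsilon .$$

*Here $T^*$ equals $\log_2\log_2N+C$ for exact reports, $C\sqrt{\log N}$ for one-sided reports, and $C\log N$ for two-sided reports.*

*Proof:* See Appendix E.

**Remark 2 (Required Horizon).** Let $\delta=1$ and $N\to\infty$. If $T/T^*\to\infty$, every equilibrium of the rule has $\bar Q\ge V(F)-4\varepsilon-o(1)$, which matches Theorem 1 up to $4\varepsilon$. If $T/T^*\to0$, Theorem 2 gives $\bar Q\to0$ under every mechanism. For $T=\infty$, the rule gives $\bar Q\ge\delta^{2B}(V(F)-4\varepsilon)$, so the patience required does not grow with $N$.

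## 6 Illustrative Results

### 6.1 A Homogeneous Population

Suppose that all agents have type $(b,c)$. Then $V(F)$ is the break-even quality $q^\circ=\max\{q\in[0,1]:b(q)\ge c(q)\}$. Indeed, the contract $([q^\circ],[q^\circ])$ is feasible. Conversely, let a feasible contract supply mean quality $x$ and deliver mean quality $y\le x$. Jensen's inequality gives $c(x)\le b(y)\le b(x)$, so $y\le q^\circ$.

For $b(q)=2q-q^2$ and $c(q)=4q^2$, this gives $V(F)=0.4$. An agent who could choose any quality and receive the same quality back would choose only $0.2$.

### 6.2 Matching Equals with Equals Can Be Suboptimal

The baseline rule of [1] matches agents with reviewers of similar ratings. The optimum need not do so.

Let $b(q)=q$. Let half of the agents have cost $q^2/20$, and let the other half have cost $2q^2$. Suppose that each type receives on average no more quality than it supplies. The mean supply $x$ of the second type then satisfies $2x^2\le x$, so overall quality is at most $0.75$.

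Now consider

$$\kappa_1=\big([1],\ 0.6[1]+0.4[0.6]\big),\qquad \kappa_2=\big([0.6],\ 0.4[1]+0.6[0.6]\big).$$

Supply equals demand. The first type gets $0.79$ from $\kappa_1$ and $0.742$ from $\kappa_2$. The second type gets $0.04$ from $\kappa_2$ and a negative payoff from $\kappa_1$. Hence $V(F)\ge0.8$. Here it pays to spend some of the strong reviewers' work on motivating the weak ones.

## 7 Conclusion

For large populations of patient agents assisted by one expert, we identified the highest review quality that matching can sustain in our model. A prior-free rule approaches it in every equilibrium. Noise in the reports leaves this value unchanged, but lengthens the unavoidable end game from order $\log\log N$ to order $\sqrt{\log N}$ or $\log N$.

The analysis assumes sincere reports, independent types and a common range of feasible qualities. It also permits unreviewed products and unequal treatment of agents. Relaxing these conditions, and obtaining practical constants, remain open.

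## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1:* For $a\ne a'$, the difference $\xi_a-\xi_{a'}$ has density at most $K$. A union bound over pairs gives, for every type and every $h>0$,

$$\Pr\big(\text{two of the numbers }u_\omega(a)+p_a+\xi_a\text{ are within }h\big)\le|A|^2Kh. \tag{7}$$

Also, $v(x)$ and $|d_x|$ are Lipschitz in $\|\cdot\|_1$, with constants $1$ and $2$.

*Claim 1: rounding.* Take a family that is feasible for $V_{1/K}(F)$ and has value within $1/K$ of it. In each contract, round the qualities down to $G\cup\{0\}$, discard the mass at $0$, and round the remaining masses down to multiples of $K^{-2}$. The rounded contract $a_\omega$ lies in a finite set $\mathcal A$ that depends only on $K$.

Let $\lambda$ be the law of $a_\omega$, and let $A$ be its support together with the null contract. For any type, rounding lowers both the benefit and the cost of a contract, each by at most $2L/K$. Hence, for almost every $\omega$,

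$$u_\omega(a_\omega)\ge\max_{a\in A}u_\omega(a)-4L/K .$$

Rounding the qualities preserves the supply constraint. Rounding the masses removes at most $1/K$ of mass from each measure. Thus $|d_\lambda|\le2/K$ and $v(\lambda)\ge V_{1/K}(F)-3/K$.

*Claim 1: bonuses.* Define $\Phi(p)=\mathbb E\max_{a\in A}(u_\omega(a)+p_a+\xi_a)$. This function is convex. Since ties have probability zero, it is differentiable, and its gradient $x(p)$ is the law of the preferred item.

Let $p$ minimize $\Phi(p)-\lambda\cdot p$ over $[0,\beta]^A$, and put $x=x(p)$. The first-order conditions give $p_a=\beta$ whenever $x_a<\lambda_a$, and $p_a=0$ whenever $x_a>\lambda_a$. Therefore

$$(\lambda-x)\cdot p=\tfrac\beta2\|\lambda-x\|_1 .$$

Convexity gives $\Phi(p)\le\Phi(0)+x\cdot p$. Evaluating the maximand at $a_\omega$ gives

$$\Phi(p)\ge\mathbb E\,u_\omega(a_\omega)+\lambda\cdot p\ge\Phi(0)-5L/K+\lambda\cdot p .$$

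It follows that $\|\lambda-x\|_1\le10L/(\beta K)$. For $K$ large in terms of $L$ and $\beta$, we obtain $|d_x|\le\beta/2$ and $v(x)\ge V_{1/K}(F)-\beta/2$.

By (7), changing each bonus by at most $h$ changes $x(p)$ by at most $4|\mathcal A|^2Kh$ in $\|\cdot\|_1$. We may therefore round $p$ to a finite grid that is independent of $F$, losing at most $\beta/2$ in each bound. Let $\mathcal M$ consist of all menus with $A\subseteq\mathcal A$ and bonuses on this grid.

*Claim 2.* The duty has mass at most $5\beta=\varepsilon z^2\le\varepsilon/16$, and $p_a+\xi_a\le2\beta$. So both measures in (4) have mass at most one. Since $b(1)=1$, the payoff from (4) is

$$(1-\varepsilon)\big(u_\omega(a)+p_a+\xi_a\big)+\tfrac\varepsilon2\big(b(z)-c(z)\big)-\int c\,d\sigma .$$

Only the first term depends on $a$. Its maximum is nonnegative, because the null contract is available. By (1), the other terms add up to at least $7\varepsilon z/16-\varepsilon z/8\ge\varepsilon z/4$.

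*Claim 3.* The bound on quality is immediate from (4). At level $\ell$, expected supply minus expected demand is at least

$$\sigma_x(\ell)-d_{x^M}(\ell)-2\beta\,\mathbf 1_{\ell=1}=\beta/K+d_x(\ell)-d_{x^M}(\ell),$$

and $|d_x(\ell)-d_{x^M}(\ell)|\le\|x-x^M\|_1$. ∎

*Proof of Theorem 1:* Fix an equilibrium. Let $\nu_{i,\omega}$ and $\eta_{i,\omega}$ be the laws of $q_i^t$ and $y_i^t$ given $\omega_i=\omega$, restricted to $(0,1]$ and averaged over $t$ with the weights in (2). The normalized payoff of type $\omega$ is then $u_\omega(\kappa_{i,\omega})$, where $\kappa_{i,\omega}=(\nu_{i,\omega},\eta_{i,\omega})$.

Since types are independent, type $\omega$ obtains $\kappa_{i,\omega'}$ by using the strategy of type $\omega'$. She obtains at least $0$ by always supplying quality $0$. So the family $\kappa_\omega=\frac1N\sum_i\kappa_{i,\omega}$ satisfies the incentive constraint in (3). Every delivered review is written by an agent or by the expert, so $\mathbb E\eta_\omega\le\mathbb E\nu_\omega+\frac1N[1]$. Thus $\bar Q\le V_{1/N}(F)\le V_{1/K}(F)$ for $N\ge K$.

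Now take the menu $M$ that Lemma 1 provides for $F$, with duty $\sigma_{x^M}$. Give each type the expectation over $\xi$ of the contract obtained from her preferred item. By Claims 2 and 3, this family is feasible in (3). Hence

$$V(F)\ge(1-\varepsilon)\big(V_{1/K}(F)-\beta\big)\ge V_{1/K}(F)-2\varepsilon .$$

Since $\varepsilon\in(0,1/2)$ is arbitrary, the theorem follows. ∎

## Appendix B: Proofs of Theorem 2 and Proposition 1

Pick an agent uniformly at random, and include this choice in all expectations. Let $q_j$ and $y_j$ be the qualities she supplies and receives in slot $T+1-j$. Each delivered review is written by an agent or by the expert, so

$$\mathbb E\,y_j^k\le\mathbb E\,q_j^k+1/N\qquad\text{for every power }k\ge1. \tag{8}$$

Her discounted benefits after this slot are at most $W_j=L\sum_{i<j}y_i$. Put $S_j=\sum_{i\le j}(\mathbb Eq_i+1/N)$ and $S_0=0$. Then $\mathbb EW_j\le LS_{j-1}$ and $Q_{T+1-j}\le\min\{1,S_j\}$.

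*Exact reports.* An agent can supply quality $0$ from slot $T+1-j$ onward. This leaves her benefits up to and including that slot unchanged, and makes her later payoffs nonnegative. In equilibrium, therefore, $\mathbb E\,c(q_j)\le\mathbb EW_j$. By (1),

$$(\mathbb Eq_j)^2\le2L^2S_{j-1}. \tag{9}$$

This argument is valid for all three kinds of reports. It gives $q_1=0$ almost surely and $S_1=1/N$. For $j\ge2$ and $S_{j-1}\le1$, it gives

$$S_j\le2S_{j-1}+\sqrt2L\sqrt{S_{j-1}}\le4L\sqrt{S_{j-1}} .$$

By induction, $\min\{1,S_j\}\le16L^2N^{-2^{1-j}}$.

*An inequality for binary reports.* Condition on the agent's information $I$ when she reviews in slot $T+1-j$, including her identity and her chosen quality $q>0$. Let $U^1$ and $U^0$ be her expected discounted payoffs from the later slots, given that the report on this review is $1$ or $0$.

She has two deviations. She can supply $0$ now and forever, which yields at least $0$. She can also supply $0$ now and continue as if she had supplied $q$. The others are informed of her quality only through the report, so this yields $X=\phi U^1+(1-\phi)U^0$.

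Write $m=m(q)$. Since $(1-m)/(1-\phi)\in[0,1]$, equilibrium requires

$$mU^1+(1-m)U^0-c(q)\ \ge\ \max\{0,X\}\ \ge\ \frac{1-m}{1-\phi}X .$$

The terms in $U^0$ cancel, leaving $c(q)\le\frac{sq}{1-\phi}U^1$. Using $s\le1-\phi$ and (1), we conclude that

$$q_j\le2L\,\mathbb E[W_j\mid I,\,r=1]\quad\text{almost surely on }\{q_j>0\}. \tag{10}$$

*Two-sided reports.* Here $\Pr(r=1\mid I)\ge\phi$, so (10) gives $\mathbb Eq_j\le(2L^2/\phi)S_{j-1}$. Hence $S_j\le(4L^2/\phi)S_{j-1}$ for $j\ge2$, and the bound follows.

*One-sided reports.* Here $\Pr(r=1\mid I)=sq_j$. By (10) and Jensen's inequality, $\mathbb E[W_j^k\mid I]\ge sq_j(q_j/2L)^k$. Therefore

$$\mathbb E\,q_j^{k+1}\le s^{-1}(2L)^k\,\mathbb E\,W_j^k\qquad(k\ge1). \tag{11}$$

Put $\Lambda=2L/s\ge2$. We show by induction that

$$\mathbb E\,q_j^{\,j}+1/N\le\Lambda^{j^2}/N .$$

The case $j=1$ holds because $q_1=0$. Assume the claim up to $j$. For $i\le j$, inequality (8) and $y_i\le1$ give $\mathbb E\,y_i^{\,j}\le\mathbb E\,y_i^{\,i}\le\Lambda^{i^2}/N$. By Minkowski's inequality,

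$$\big(\mathbb E\,W_{j+1}^{\,j}\big)^{1/j}\le LN^{-1/j}\sum_{i\le j}\Lambda^{i}\le2L\Lambda^jN^{-1/j}.$$

Applying (11) with index $j+1$ and power $k=j$ yields

$$\mathbb E\,q_{j+1}^{\,j+1}+\frac1N\le\frac{s^{-1}(4L^2)^j\Lambda^{j^2}+1}{N}\le\frac{\Lambda^{(j+1)^2}}{N},$$

because $\Lambda^2\ge4L^2$ and $\Lambda\ge2/s$. This completes the induction. Finally, $Q_{T+1-j}\le(\mathbb E\,y_j^{\,j})^{1/j}\le\Lambda^jN^{-1/j}$. ∎

*Proof of Proposition 1:* If all other agents always supply quality $0$, an agent receives no benefit whatever she does. Supplying $0$ is then a best response. For finite $T$, inequality (9) holds with the terms $1/N$ removed from $S_j$. Hence $S_j=0$ for all $j$. ∎

## Appendix C: Properties of Best Responses

Call a working period of a tree agent, or a working block of a group agent, a *stint*. The *net reward* of a stint is the discounted benefit of the reviews that it earns, minus its discounted cost.

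**Lemma 3.** *The rule of Section 5 has an equilibrium. In every equilibrium, an agent's conduct in each stint almost surely maximizes the expected net reward of that stint, given her information at its start.*

*Proof:* Everything that agent $i$ is told or receives is determined by the designer's random draws and by the choices and reports of the expert and of agents $1,\dots,i$. Later agents affect only whose product she reviews. She does not observe this, and it affects neither her cost nor her reports. So her decision problem does not depend on the strategies of later agents, and she cannot influence earlier agents.

Fix the strategies of the earlier agents, and fix her item if she chooses one. Her qualities do not affect her targets, her reservations, or the qualities and reports of the reviewers reserved for her. By the disclosure rule, they do not affect what she learns about these variables either.

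Her only other observations are her own passes and failures. These are functions of her qualities, her targets and independent noise, so later on they can serve only as private randomization. Her payoff is the sum of the net rewards of her stints, and each net reward depends on her qualities only within that stint. The stints can therefore be optimized separately, and a best response must optimize each of them.

Each stint is a finite-stage problem with exogenous information and compact action sets. After averaging over her own reports, its payoff is bounded and upper semicontinuous in her qualities, because rewards are nonnegative and all tests use weak inequalities. Backward induction with measurable selection gives an optimal policy. She has finitely many items to compare, so a best response exists. Choosing best responses in the order of the agents produces an equilibrium. ∎

## Appendix D: Proof of Lemma 2

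A tree agent learns nothing during a working period. By Lemma 3, she almost surely chooses a plan $\mathbf q=(q_1,\dots,q_w)$ that maximizes

$$R\,P(\mathbf q)-\sum_{t=1}^w\delta^{t-1}c(q_t). \tag{12}$$

Here $P(\mathbf q)$ is her probability of passing, and $R$ is the conditional expectation of the discounted benefit of the reviews reserved for her.

Suppose that her parent's average quality is almost surely at least $y$ in every working period. Suppose also that her conditional probability of a reservation is at least $\alpha$. Since $b(q)\ge q$,

$$R\ge0.9\,\alpha wy. \tag{13}$$

We proceed by induction on the depth. In each construction, a tree has between $k$ and $2k$ leaves, and every internal node has at least two children. So the two trees contain at most $8k$ agents.

*Exact reports.* Take $w=1$ and $D=\lceil\log_2\log_2k\rceil$, and use lotteries throughout. The root has $k_1=\lceil k/2^{D-1}\rceil$ children, and every other internal node has two. An agent at depth $d$ passes if $r\ge y_d$, where

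$$y_1=(2Lk_1)^{-1/2},\qquad y_{d+1}=\sqrt{y_d/(2L)} .$$

At depth $1$, we have $c(y_1)\le1/(4k_1)<0.9/k_1\le R$. At depth $d+1$, we have $c(y_{d+1})\le y_d/4<0.45y_d\le R$. So every agent strictly prefers to pass. Since $2Ly_d\ge k^{-2^{-d}}$, we may take $z_*=1/(4L)$.

*Two-sided reports.* Take $w=\lceil20/(sz)^2\rceil$. Use binary trees of depth $D=\lceil\log_2k\rceil$, with lotteries. An agent passes if her average report is at least $m(3z/4)$.

By Chebyshev's inequality, the constant plan $z$ passes with probability at least $4/5$. A plan with average below $z/2$ passes with probability at most $1/5$.

Suppose that the parent's average quality is at least $z/2$. Then $R\ge0.225wz$, while the constant plan costs at most $wz/8$. Its payoff is at least $4R/5-wz/8>R/5$. So every optimal plan has average at least $z/2$, and we take $z_*=z/2$.

*One-sided reports.* Take $w=\lceil9L/s\rceil$. An agent passes if at least one of her reports is positive, so $P(\mathbf q)=1-\prod_t(1-sq_t)$.

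In an optimal plan, each $q_t$ maximizes $Rs\Pi_tq-\delta^{t-1}c(q)$ over $q\in[0,1]$, where $\Pi_t=\prod_{t'\ne t}(1-sq_{t'})$. By (1), $q_t>0$ implies $0.9q_t/L\le R$, and $q_t<1$ implies $Lq_t\ge Rs\Pi_t$. If $\sum_tq_t<1/2$, then every $\Pi_t\ge1/2$. Consequently,

$$\max_tq_t\le2LR,\qquad \frac1w\sum_tq_t\ge\min\Big\{\frac1{2w},\frac{sR}{2L}\Big\}. \tag{14}$$

Put

$$h=\lceil\sqrt{\log_2k}\,\rceil,\qquad \bar q=\frac{2^{-h}}{2w},\qquad D_2=\lceil h\log_2(18L^3/s)\rceil .$$

For large $k$, the integer $\lceil\log_2k\rceil-D_2$ lies in $[1,h^2]$. Write it as $h_1+\dots+h_{D_1}$, with $D_1\le h$ and integers $1\le h_d\le h$.

The first $D_1$ depths *spread* the incentives. Each parent of a node at depth $d\le D_1$ has $2^{h_d}$ children, who take part in a race. Its parameter is $\rho=\bar q/(2Lw)$ for $d=1$, and $\rho=1/(2L^2w)$ for $d>1$. We claim that at depth $d$, almost surely,

$$\max_tq_t\le\bar q,\qquad \frac1w\sum_tq_t\ge\bar q\Big(\frac{s}{9L^3}\Big)^d .$$

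For the upper bound, note that $R\le\rho w$ at depth $1$, and inductively $R\le\rho wL\bar q$ at greater depths. In both cases $R\le\bar q/(2L)$, and (14) applies.

Each sibling therefore passes with conditional probability at most $w\bar q=2^{-h}/2$. So the conditional probability of a reservation is at least $\rho/2$. By (13), $sR/(2L)\ge s\bar q/(9L^3)$ at depth $1$. At greater depths, $sR/(2L)\ge sy/(9L^3)$, where $y$ is the parent's lower bound. These lower bounds are less than $1/(2w)$, so (14) proves the claim. In particular, the average quality at depth $D_1$ is at least

$$\frac1{2w}\Big(\frac s{18L^3}\Big)^h\ge\frac{2^{-D_2}}{2w}.$$

The remaining $D_2$ depths *raise* the quality. They are binary and use lotteries. If the parent's average is at least $y$, then $R\ge0.45wy$, and (14) gives an average of at least $\min\{1/(2w),2y\}$. The leaves therefore supply at least $z_*=1/(2w)$. The total depth is $D=D_1+D_2=O(\sqrt{\log k})$. ∎

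## Appendix E: Proof of Theorem 3

Lemma 3 gives existence. Fix an equilibrium, and assume $J\ge1$, since the quality guarantee will otherwise be vacuous.

The quantities $K,\mathcal M,w,z_*,\gamma,C_0$ and $H$ do not depend on $B$ or $N$, and $n$ is asymptotically proportional to $N$. Below, $o(1)$ denotes a quantity that tends to zero as $B,N\to\infty$. The convergence is uniform in $F$, $T$, $\delta\ge1-B^{-2}$, the equilibrium, the agent and the block.

We prove the following by induction on $g=0,\dots,H$, for each agent in group $g$ and each of her working blocks.

- **(a)** The probability that she is admitted and fails the block is $o(1)$.
- **(b)** $\mathbb E\,\frac1B\sum_t|q_t-\ell_t|=o(1)$, where $t$ ranges over the block.
- **(c)** If $g\ge1$, the probability that she is admitted and does not choose her preferred item is $o(1)$.

Admission is determined by earlier agents. In Steps 1–3, all payoffs and errors are set to zero when she is not admitted.

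*Step 1: the reserved reviews.* In a slot of the following block, let $y_t$ be the quality of the reviewer reserved for her, or $0$ if there is none. Put $Y=\frac1B\sum_tb(y_t)$.

If $g=0$, then $Y\ge z_*$ almost surely by Lemma 2. Indeed, $(J+H+1)B\le T-wD$, so the leaves work throughout her reward blocks.

If $g\ge1$, let $\ell'_t$ be her claim, with $\ell'_t=0$ for no claim. We show that, whatever strategy she uses,

$$\mathbb E\,\frac1B\sum_t|y_t-\ell'_t|=o(1). \tag{15}$$

Condition on her contract, on those of all earlier agents, and on $\ell'_t=\ell\in G$. Let $S$ be the number of members of group $g-1$ with target $\ell$. Let $Z$ be the number of earlier members of group $g$ with claim $\ell$. By (6), $S-Z$ has mean at least $\gamma n$. Its variance is at most $N/4$, so

$$\Pr(S-Z<\gamma n/2)\le N/(\gamma n)^2=o(1).$$

Outside this event she has a reserved reviewer, who is uniform among $S\ge\gamma n/2$ candidates. The random order is independent of the candidates' qualities, because they never observe it. Hence

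$$\mathbb E|y_t-\ell'_t|\le o(1)+\frac{2}{\gamma n}\sum_{i'\text{ in group }g-1}\mathbb E\big|q_{i'}^t-\ell_{i'}^t\big| ,$$

where $\ell_{i'}^t$ is the target of agent $i'$. Group $g-1$ works in this block and has $O(n)$ members. Averaging over the block and using (b) for that group proves (15).

The claims are i.i.d. with law $\eta$, and $b$ is Lipschitz. So (15) also gives $\mathbb E|Y-\int b\,d\eta|=o(1)$.

*Step 2: the value of a block.* Let $\mathcal P$ be the event that she passes, and put

$$U=\mathbf 1_{\mathcal P}Y-\frac1B\sum_tc(q_t),\qquad \Delta=\frac1B\sum_t(q_t-\ell_t)^2 .$$

Since $\delta^{2B}\ge1-2/B$, the net reward of the block, discounted to its start and divided by $B$, equals $U+o(1)$.

For $g\ge1$, let $u$ be her payoff $u_\omega(\nu,\eta)$ from the chosen contract, and let $u^*$ be the corresponding payoff from her preferred item. For $g=0$, let $u=u^*=Y-\int c\,d\nu$, and note that $\int c\,d\nu\le z_*/2$. By Lemma 1 and Step 1, an admitted agent has

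$$u^*\ge u_0:=\min\{\varepsilon z/4,\ z_*/2\}>0 .$$

For each level, $X_\ell=\sum_{t:\ell_t=\ell}(r_t-m(q_t))$ is a sum of martingale differences bounded by one. So $\mathbb EX_\ell^2\le B$ under any strategy. On $\mathcal P$,

$$s\sum_{t:\ell_t=\ell}(q_t-\ell)=\theta_\ell-X_\ell\ge-B^{2/3}-|X_\ell| .$$

Assumption 1 gives $c(q)\ge c(\ell)+c'(\ell)(q-\ell)+(q-\ell)^2/(2L)$, with $0\le c'(\ell)\le L$. Summing over the block, we obtain on $\mathcal P$

$$\frac1B\sum_tc(q_t)\ge\frac1B\sum_tc(\ell_t)+\frac\Delta{2L}-\frac{L}{sB}\sum_{\ell\in G}\big(B^{2/3}+|X_\ell|\big).$$

The last term has expectation $o(1)$. The first term differs from $\int c\,d\nu$ by $o(1)$ in mean absolute value. Off $\mathcal P$ we have $U\le0$. Therefore, under any strategy,

$$\mathbb EU\le\mathbb E\big[\mathbf 1_{\mathcal P}\big(u-\Delta/(2L)\big)\big]+o(1). \tag{16}$$

If she *obeys*, meaning that $q_t=\ell_t$ throughout the block, then $\theta_\ell=X_\ell$. By Chebyshev's inequality, she fails with probability at most $KB^{-1/3}$. In that case

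$$\mathbb EU\ge\mathbb Eu-o(1). \tag{17}$$

*Step 3: equilibrium behavior.* For $g\ge1$, she can choose her preferred item and obey in every block. Her normalized total payoff is a weighted average of the block values, with deterministic weights. Comparing (16) in equilibrium with (17) for this deviation gives $\mathbb Eu^+\ge\mathbb Eu^*-o(1)$.

Since $u^+\le u^*$, and $u^*\ge u_0$ on admission, the probability that she is admitted with $u\le0$ is $o(1)$. Payoffs are bounded, so

$$\mathbb E(u^*-u)=o(1). \tag{18}$$

Outside the event in (7), any item other than the preferred one loses at least $(1-\varepsilon)h$. The probability in (c) is thus at most $|A|^2Kh+o(1)/h$ for every $h>0$. This proves (c). For $g=0$, equation (18) is trivial.

By Lemma 3, her equilibrium conduct in each single block is at least as good as obeying the contract she has chosen. So (16) and (17) give

$$\mathbb E[\mathbf 1_{\mathcal P^c}\,u]+\mathbb E[\mathbf 1_{\mathcal P}\Delta]/(2L)\le o(1).$$

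By (18), we may replace $u$ with $u^*$. Both terms are then nonnegative, and $u^*\ge u_0$ on admission. This proves (a). Since $\Delta\le1$, it also gives $\mathbb E\Delta=o(1)$, and (b) follows from the Cauchy–Schwarz inequality. The induction has a fixed number of steps, so all estimates remain uniform.

*Step 4: menu selection and admission.* All pilots are admitted, and their preferred items are independent. By (c) and Chebyshev's inequality,

$$\mathbb E\max_{M\in\mathcal M}\|\hat x^M-x^M\|_1=o(1).$$

So, with probability $1-o(1)$, the menu that Lemma 1 provides for $F$ passes the designer's deficit test. It follows that

$$\mathbb E\,v(x^{\hat M})\ge V(F)-\beta-o(1). \tag{19}$$

Given the pilots' choices, the contracts that the regular agents would obtain from their preferred items are i.i.d. By Claim 3 of Lemma 1, with probability $1-o(1)$ their mean supply exceeds their mean demand by at least $2\gamma-o(1)$ at every level. By Chebyshev's inequality, the totals over each group's regular agents are within $o(n)$ of their conditional means, with probability $1-o(1)$. By (c) and Markov's inequality, with probability $1-o(1)$ only $o(n)$ admitted agents choose a different item.

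Suppose that all these events occur, and that all of group $g-1$ is admitted, where $g\ge2$. At each level, the supply of group $g-1$ then exceeds the demand of the admitted members of group $g$ by at least $(2\gamma-o(1))n$. So (6) holds for every member of group $g$. Starting from group $1$, we conclude that all regular agents are admitted with probability $1-o(1)$.

*Step 5: delivered quality.* Every block $j$ with $2\le j\le J+1$ is a reward block of all regular agents. Combine (a), (c), (15), Step 4 and Claim 3 of Lemma 1. In such a block, each regular agent receives expected average quality at least

$$(1-\varepsilon)\,\mathbb E\,v(x^{\hat M})-o(1)\ge(1-\varepsilon)(V(F)-\beta)-o(1).$$

The regular agents form a fraction $Hn/N\ge1-\varepsilon-o(1)$ of the population. So the block average of $Q_t$ is at least

$$(1-\varepsilon)^2(V(F)-\beta)-o(1)\ge V(F)-3\varepsilon-o(1).$$

Fix $B$ and $N_0$ so that the last error is at most $\varepsilon$ for all $N\ge N_0$.

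Finally, $jB\le T-wD-HB$ implies $j\le J+1$. The term $HB$ is a constant. Lemma 2, applied with $k=C_0n\le N$, gives $wD+HB\le T^*$ for a suitable $C$. ∎
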